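\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\mips}{\hat{V}_{\mathrm{MIPS}}}
\newcommand{\mdr}{\hat{V}_{\mathrm{MDR}}}
\DeclareMathOperator{\bias}{Bias}

\title{A Short Coupling Proof of the Bias and Variance\\ of the Marginalized Doubly Robust Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Marginalized Doubly Robust (MDR) estimator of Shimizu and Forastiere for Off-Policy Evaluation (OPE) with many actions. Its theory consists of an unbiasedness result, a bias formula, and a variance comparison with Marginalized Inverse Propensity Scoring (MIPS). These were obtained by three separate calculations, two of which rest on earlier theorems about MIPS. We derive all three from one identity, proved by taking the row and column sums of a table of probabilities. The argument uses no earlier result on OPE and does not need common support of the actions. Two of the original statements omit a condition on the regression model that their proofs use. We show that they are false without it, and we give the exact bias and variance for models that violate it.
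\end{abstract}

\section{Introduction}
A recommender system or a clinic often needs to know how well a new policy would perform before trying it on people. \textit{Off-Policy Evaluation (OPE)} answers this question from the logs of an older policy. With many actions, the importance weights in classical estimators \citep{horvitz1952,dudik2014} become very large. \citet{saito2022} therefore weight by an embedding of the action, which gives MIPS. \citet{shimizu2023} add a regression model to MIPS, which gives MDR. Their main result, Propositions 4.2--4.4 of their paper, says when MDR is unbiased, what its bias is otherwise, and how its variance differs from that of MIPS.

We give a short proof of all three propositions. The idea is to draw an action and its embedding from the evaluation policy, and then to draw a second action from the behavior policy conditionally on that embedding. The bias of MDR is the expected difference between the regression errors at the two actions. This shows at once when the bias vanishes. Pairing the terms gives the bias formula, and the law of total variance gives the variance comparison. We prove the bias formula under its stated hypothesis. The other two propositions need a condition that the original proofs use without stating, and we prove them under that condition.

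\section{Background}
The logged data $\calD$ consist of $n$ independent copies of a record
\[
(x,a,e,r)\sim p(x)\,\pi_b(a|x)\,p(e|x,a)\,p(r|x,a,e).
\]
Here $x$ is a context, $a$ is an action from a finite ordered set $\calA$, $e\in\calE$ is its embedding, $r\in[0,r_{\max}]$ is the reward, and $\pi_b$ is the \textit{behavior policy}. Without a subscript, $\mE$ and $\mV$ refer to one such record. We write sums over $e$; for continuous embeddings, read them as integrals of densities.

Let $q(x,a,e)$ and $\sigma^2(x,a,e)$ be the mean and variance of $p(r|x,a,e)$. For the \textit{evaluation policy} $\pi_e$ and a function $f(x,a,e)$, put
\[
f(x,\pi_e):=\sum_{a,e}\pi_e(a|x)\,p(e|x,a)\,f(x,a,e).
\]
The quantity to be estimated is $V(\pi_e)=\mE[q(x,\pi_e)]$. With $p(e|x,\pi):=\sum_a\pi(a|x)p(e|x,a)$, define
\[
w(x,a):=\frac{\pi_e(a|x)}{\pi_b(a|x)},\qquad
w(x,e):=\frac{p(e|x,\pi_e)}{p(e|x,\pi_b)},\qquad
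\pi_b(a|x,e):=\frac{\pi_b(a|x)\,p(e|x,a)}{p(e|x,\pi_b)}.
\]
A bare $w$ always means $w(x,e)$.

\section{Existing Estimators}
We recall the two estimators, their assumptions, and the known ways of analyzing them.

\subsection{Marginalized Inverse Propensity Scoring}
The estimator of \citet{saito2022} is $\mips:=\frac1n\sum_{i=1}^n w(x_i,e_i)\,r_i$. It comes with two assumptions.

\begin{assumption}[No Direct Effect]\label{nde}
The distribution $p(r|x,a,e)$ does not depend on $a$.
\end{assumption}

\begin{assumption}[Common Embedding Support]\label{ces}
If $p(e|x,\pi_b)=0$, then $p(e|x,\pi_e)=0$.
\end{assumption}

Assumption~\ref{ces} allows $\pi_e$ to choose actions that $\pi_b$ never chooses. The stronger condition of \textit{common support} forbids this, and we do not impose it.

\subsection{Marginalized Doubly Robust}
Given a regression model $\hat q(x,a,e)$, the estimator $\mdr$ of \citet{shimizu2023} is the sample mean of
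\[
Y:=\hat q(x,\pi_e)+w(x,e)\big(r-\hat q(x,a,e)\big).
\]
MIPS is the case $\hat q=0$. As in the original proofs, $\hat q$ is a fixed function, and the model $\hat q(x,a)$ in their baseline term is $\sum_e p(e|x,a)\hat q(x,a,e)$. So that the means exist, we take $\hat q$ integrable under $\pi_e$ and $w\hat q$ integrable under $\pi_b$. Every bounded model qualifies, since $\mE[w]\le1$. We write $\Delta:=q-\hat q$ for the regression error.

\begin{assumption}[Perfect Estimation]\label{perfect}
$\Delta=0$ everywhere.
\end{assumption}

\begin{assumption}[No Direct Effect in the Model]\label{model}
$\hat q(x,a,e)$ does not depend on $a$.
\end{assumption}

Assumption~\ref{model} is the unstated condition. Appendices A and C of \citet{shimizu2023} use it when they drop the argument $a$ from $\hat q$ and $\Delta$. They justify that step by Assumption~\ref{nde}, which restricts only the true rewards.

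\subsection{Earlier Analyses}
The original proof of unbiasedness invokes the unbiasedness of MIPS. The original proof of the bias formula invokes three results of \citet{saito2022}: the bias of MIPS (their Theorem 3.5), a summation identity (their Lemma B.1), and the projection identity
\begin{equation}\label{projection}
w(x,e)=\mE[w(x,a)\mid x,e].
\end{equation}
The variance comparison is a separate chain of nineteen equalities.

The closest related analysis is that of \citet{saito2023}. Their OffCEM estimator has the form of MDR with deterministic action clusters as embeddings. They give its bias and variance, and show that it is unbiased under Assumption~\ref{ces} and \textit{local correctness}, which in our notation says that $\Delta$ does not depend on $a$ given $(x,e)$.

Another route is suggested by the omitted variable bias formula of \citet[Theorem 2]{chernozhukov2022}. One proves \eqref{projection}, uses it to express the bias through the conditional covariance of $w(x,a)$ and $\Delta$, and expands that covariance over pairs of actions. However, \eqref{projection} can fail without common support (Section~\ref{examples}), so this route needs a further argument to reach Assumption~\ref{ces}. The proof below needs neither the projection nor the covariance.

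\section{Proposed Proof}
We compute the bias of MDR in a fixed context and read the three propositions off the result.

\subsection{Coupling the Two Policies}
Averaging $Y$ over the reward gives
\begin{equation}\label{mean}
\mE[Y\mid x,a,e]=\hat q(x,\pi_e)+w\Delta .
\end{equation}
Hence the bias in context $x$ is
\begin{equation}\label{B}
B(x):=\mE[Y\mid x]-q(x,\pi_e)=\mE[w\Delta\mid x]-\Delta(x,\pi_e),
\end{equation}
and $\bias(\mdr):=\mE_\calD[\mdr]-V(\pi_e)=\mE[B(x)]$.

Fix $x$. From now on $e$ ranges over the embeddings with $p(e|x,\pi_b)>0$. Under Assumption~\ref{ces}, the others have probability zero under both policies. Draw an action $b$ and an embedding $e$ using $\pi_e$, and then draw $a\sim\pi_b(\cdot|x,e)$. The outcome has probability
\[
K(a,b,e):=\pi_e(b|x)\,p(e|x,b)\,\pi_b(a|x,e).
\]

\begin{lemma}[Coupling Identity]\label{lemma}
Under Assumption~\ref{ces},
\begin{equation}\label{key}
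B(x)=\sum_{a,b,e}K(a,b,e)\,\big(\Delta(x,a,e)-\Delta(x,b,e)\big).
\end{equation}
\end{lemma}

\begin{proof}
The row and column sums of $K$ are
\begin{align*}
\sum_bK(a,b,e)&=p(e|x,\pi_e)\,\pi_b(a|x,e)=w(x,e)\,\pi_b(a|x)\,p(e|x,a),\\
\sum_aK(a,b,e)&=\pi_e(b|x)\,p(e|x,b).
\end{align*}
So the right side of \eqref{key} is $\mE[w\Delta\mid x]-\Delta(x,\pi_e)$, which is $B(x)$ by \eqref{B}.
\end{proof}

The table $K$ is an instance of the standard gluing of two distributions along a shared marginal \citep[Chapter 1]{villani2009}. For deterministic clusters, its $a$-marginal is the hybrid policy that \citet{betlei2026} uses to express the bias of MIPS.

\subsection{Theoretical Analysis}
The next three propositions carry the same numbers as their counterparts in \citet{shimizu2023}.

\begin{proposition}[Unbiasedness of MDR]\label{unbiased}
We have $\mE_\calD[\mdr]=V(\pi_e)$ if Assumptions~\ref{nde}, \ref{ces} and \ref{model} hold, and also if Assumption~\ref{perfect} holds. The proof is in Appendix~\ref{appA}.
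\end{proposition}

In the first case, Assumptions~\ref{nde} and \ref{model} serve only to make $\Delta$ independent of $a$. The same proof therefore covers the local correctness condition of \citet{saito2023}.

The bias formula contains $w(x,b)$, which is undefined when $\pi_b(b|x)=0$. Once the formula is multiplied out, however, this weight occurs only in the product
\begin{equation}\label{product}
\pi_b(b|x,e)\,w(x,b)=\frac{\pi_e(b|x)\,p(e|x,b)}{p(e|x,\pi_b)}.
\end{equation}
When $\pi_b(b|x)>0$, this equation follows from the definitions. For any other action, we take it as the meaning of the product.

\begin{proposition}[Bias of MDR]\label{biasprop}
Under Assumption~\ref{ces}, for every model $\hat q$,
\begin{align*}
\bias(\mdr)=\mE_{p(x)p(e|x,\pi_b)}\bigg[\sum_{a<b}&\pi_b(a|x,e)\,\pi_b(b|x,e)\\
&\times\big(\Delta(x,a,e)-\Delta(x,b,e)\big)\big(w(x,b)-w(x,a)\big)\bigg].
\end{align*}
The proof is in Appendix~\ref{appB}.
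\end{proposition}

The proof pairs $(a,b)$ with $(b,a)$, the classical device behind Chebyshev's sum inequality and Andr\'eief's identity \citep[see][]{forrester2018}. Setting $\hat q=0$ recovers the bias of MIPS, which the original proof takes as an input. Since the formula is linear in $\Delta$, the difference $\bias(\mips)-\bias(\mdr)$ is the same expression with $\hat q$ in place of $\Delta$.

\begin{proposition}[Variance Reduction of MDR against MIPS]\label{varprop}
Suppose that Assumptions~\ref{nde} and \ref{ces} hold and that both estimators have finite variance. Then
\begin{equation}\label{vardiff}
n\big(\mV_\calD[\mips]-\mV_\calD[\mdr]\big)
=\mE\big[\mV[wq\mid x]-\mV[w\Delta\mid x]\big]-\mV[B(x)].
\end{equation}
Under Assumption~\ref{model}, the last term is zero. The proof is in Appendix~\ref{appC}.
\end{proposition}

Here $\mV[\,\cdot\mid x]$ is the variance over $\pi_b(a|x)p(e|x,a)$, so \eqref{vardiff} without its last term is the original formula. That formula thus holds exactly when $B$ is almost surely constant, and its hypothesis of common support can be dropped. Under Assumption~\ref{model}, \eqref{vardiff} also shows that MDR has strictly smaller variance than MIPS whenever $\mE[w^2\Delta^2]<\mE\big[\mV[wq\mid x]\big]$. The proof uses the usual three-term decomposition of a doubly robust variance \citep{dudik2014,saito2023}, which we rederive.

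\section{Exact Examples}\label{examples}
Two small instances show why we need Assumption~\ref{model} and the reading \eqref{product}. They play no part in the proofs.

\subsection{Synthetic Data}
In both instances $\calA=\{0,1\}$, the policy $\pi_e$ always chooses action $1$, and there is a single embedding. Thus $w(x,e)=1$ and Assumption~\ref{ces} holds.

In the first instance, $x$ is uniform on $\{0,1\}$, $\pi_b$ is uniform, $r=0$, and $\hat q(x,a,e)=xa$. In the second, there is one context, $\pi_b$ always chooses action $0$, $r=a$, and $\hat q=0$.

\subsection{Results}
The first instance has common support and no direct effect, so it meets the printed hypotheses of the original Propositions 4.2 and 4.4. Yet $Y=x(1-a)$ is Bernoulli with mean $1/4$, while $V(\pi_e)=0$, so MDR is biased. MIPS is identically zero, so the left side of \eqref{vardiff} is $-3/16$. The original formula gives $-\mE\big[\mV[xa\mid x]\big]=-1/8$. The gap of $1/16$ is the variance of $B(x)=x/2$, in agreement with \eqref{vardiff}.

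In the second instance $Y=0$ and $V(\pi_e)=1$, so the bias is $-1$. With \eqref{product}, Proposition~\ref{biasprop} gives $(0-1)(1\cdot1-0\cdot0)=-1$. Leaving the unlogged action out of the sum would give $0$. The projection identity \eqref{projection} also fails here: its left side is $1$ and its right side is $0$.

\section{Conclusion and Future Work}
The bias of MDR is the mean difference in regression error between two actions coupled through their embedding. This one identity yields the unbiasedness result, the bias formula, and the variance comparison, and it shows what each requires of the regression model. Like the original analysis, ours treats the model as fixed and the marginal weights as known. A natural next question is whether \eqref{key} leads to useful finite-sample bounds when both are fitted on the logged data.

\appendix

\section{Proof of the unbiasedness}\label{appA}
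\begin{proof}
Under Assumptions~\ref{nde}, \ref{ces} and \ref{model}, the error $\Delta$ does not depend on the action, so every term of \eqref{key} is zero. Under Assumption~\ref{perfect}, the right side of \eqref{B} is zero. In both cases $B=0$, and hence $\bias(\mdr)=\mE[B(x)]=0$.
\end{proof}

\section{Proof of the bias formula}\label{appB}
\begin{proof}
In \eqref{key}, the terms with $a=b$ vanish. Combining $(a,b)$ with $(b,a)$ gives
\[
B(x)=\sum_e\sum_{a<b}\big(K(a,b,e)-K(b,a,e)\big)\big(\Delta(x,a,e)-\Delta(x,b,e)\big).
\]
By \eqref{product},
\[
K(a,b,e)-K(b,a,e)=p(e|x,\pi_b)\,\pi_b(a|x,e)\,\pi_b(b|x,e)\,\big(w(x,b)-w(x,a)\big).
\]
Substitute this and average over $x$.
\end{proof}

\section{Proof of the variance reduction}\label{appC}
\begin{proof}
Apply the law of total variance given $(x,a,e)$ and then given $x$. By \eqref{mean} and \eqref{B},
\begin{align*}
n\mV_\calD[\mdr]=\mV[Y]&=\mE[w^2\sigma^2]+\mV\big[\hat q(x,\pi_e)+w\Delta\big]\\
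&=\mE[w^2\sigma^2]+\mE\big[\mV[w\Delta\mid x]\big]+\mV\big[q(x,\pi_e)+B(x)\big].
\end{align*}
MIPS is the case $\hat q=0$, where $\Delta=q$ and the bias in each context is zero by Appendix~\ref{appA}. Subtracting gives, for every model $\hat q$,
\begin{equation}\label{exact}
n\big(\mV_\calD[\mips]-\mV_\calD[\mdr]\big)
=\mE\big[\mV[wq\mid x]-\mV[w\Delta\mid x]\big]+\mV[q(x,\pi_e)]-\mV\big[q(x,\pi_e)+B(x)\big].
\end{equation}
Under Assumption~\ref{model}, Appendix~\ref{appA} gives $B=0$. The last two terms then cancel, leaving the original formula.
\end{proof}

\paragraph{Correction to \eqref{vardiff} for models that violate Assumption~\ref{model}.}
The last two terms of \eqref{exact} equal $-\mV[B(x)]-2\,\mathrm{Cov}\big(q(x,\pi_e),B(x)\big)$. Equation~\eqref{vardiff} omits the covariance, so it is valid only when that covariance is zero. This is the case under Assumption~\ref{model} and in the first instance of Section~\ref{examples}. For an arbitrary model, Proposition~\ref{varprop} must be read with \eqref{exact} in place of \eqref{vardiff}. The criterion stated after that proposition changes accordingly: the original formula holds exactly when $\mV[q(x,\pi_e)+B(x)]=\mV[q(x,\pi_e)]$, for which a constant $B$ is sufficient but not necessary.

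\end{document}
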